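\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\alg}{\texttt{Sheaf-FMTL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Sheaf-Based Decentralized Multi-Task Learning without a Bounded Domain: Sharp Step Sizes and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sheaf-based federated multi-task learning, clients train their models together with the linear maps through which neighbouring models are compared. The existing $\mathcal O(1/K)$ guarantee for the {\alg} algorithm assumes bounded models and a learning rate $\alpha<2/(NL)$, for $N$ clients with $L$-smooth losses. We address both restrictions. With bounded models, we prove the $\mathcal O(1/K)$ rate for every $\alpha<2/L$, which is the largest possible range. Normalizing the map update by one scalar per edge then removes the boundedness assumption, for every graph, regularization weight, initialization and map learning rate. We also determine the rate of the unmodified algorithm under smoothness alone. With the best constant learning rates, its worst-case averaged squared gradient is $\Theta(K^{-1/2})$. The leading term of our upper bound is $\sqrt{\lambda\Delta^3/(2K)}$, where $\lambda$ is the regularization weight and $\Delta$ the initial gap, and the lower bound attains this constant as the permitted initial radius grows. The analysis extends to stochastic gradients. It also corrects the constant in the earlier guarantee, which we show can fail by an arbitrarily large factor.
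\end{abstract}

\section{Introduction}
Federated multi-task learning (FMTL) gives each client its own model and couples the models of related clients through a regularizer \citep{smith2017,dinh2022}. To accommodate models of different sizes, \citet{issaid2025} compare neighbouring models through the restriction maps of a cellular sheaf. Their algorithm, {\alg}, alternates gradient steps on the models $\theta$ and the maps $P$, with learning rates $\alpha$ and $\eta$. Their main theorem assumes $L$-smooth losses, $\|\theta\|\le D_\theta$, $\alpha<2/(NL)$ and $\eta<2/(\lambda D_\theta^2)$. It asserts that the joint objective $\Psi$ satisfies
\begin{equation}\label{eq:old}
\frac1K\sum_{k=0}^{K-1}\|\nabla\Psi(\theta^k,P^k)\|^2\le\frac{\Psi(\theta^0,P^0)-\Psi^\star}{\rho K},\qquad
\rho=\min\Big\{\alpha\Big(1-\frac{\alpha NL}2\Big),\ \eta\Big(1-\frac{\eta\lambda D_\theta^2}2\Big)\Big\}.
\end{equation}

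This guarantee has three limitations. First, the admissible learning rates shrink as clients join the network. Second, the algorithm contains no projection, so the bound $D_\theta$ is a hypothesis about the trajectory that smoothness does not provide. Third, the proof of \eqref{eq:old} leaves out the curvature of the regularizer in the model step, and we will see that the inequality is false as stated. We are led to the following question:

\textbf{``Which learning rates make {\alg} converge, and what rate remains when the models are not assumed to be bounded?''}

Our answer rests on a property of the map update. The squared norms of the forces that an edge exerts on its two clients have a finite sum over the whole run, with a bound determined by the initial maps and the map step size. We can therefore treat the coupling as a square-summable perturbation of local training, even when $\Psi$ does not decrease.

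\textbf{Contributions.} Table~\ref{tab:summary} compares our results with \eqref{eq:old}.
\begin{itemize}
\item For the unmodified algorithm, we prove an $\mathcal O(1/K)$ rate whenever $\alpha<2/L$ and $\eta<2/(\lambda D^2)$, where $D$ bounds only the two models on each edge (Theorem~\ref{thm:main}). Neither threshold can be raised (Proposition~\ref{prop:sharp}).
\item With a normalized map step, the same rate holds for all $\alpha<2/L$ and all $\eta>0$, with no boundedness assumption (Theorem~\ref{thm:main}).
\item Without boundedness, the optimally tuned unmodified algorithm has worst-case rate $\Theta(K^{-1/2})$. We identify the limiting leading constant, which does not involve $L$, $N$ or the graph (Theorem~\ref{thm:minimax}).
\item The $\mathcal O(K^{-1/2})$ rate also holds, without boundedness, for the unmodified algorithm with stochastic gradients (Theorem~\ref{thm:stoch}). This is the version used in the experiments of \citet{issaid2025}.
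\end{itemize}

\begin{table}[t]
\centering
\caption{Guarantees for the averaged squared gradient, with exact gradients.}
\label{tab:summary}
\vspace{0.5em}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result}&\textbf{Map step}&\textbf{Bounded models}&\textbf{Learning rates}&\textbf{Rate}\\
\midrule
Claim \eqref{eq:old}&original&whole network&$\alpha<2/(NL)$, $\eta<2/(\lambda D_\theta^2)$&$\mathcal O(1/K)$\\
Theorem~\ref{thm:main}&original&per edge&$\alpha<2/L$, $\eta<2/(\lambda D^2)$&$\mathcal O(1/K)$\\
Theorem~\ref{thm:main}&normalized&not assumed&$\alpha<2/L$, any $\eta$&$\mathcal O(1/K)$\\
Theorem~\ref{thm:minimax}&original&not assumed&best constants for horizon $K$&$\Theta(K^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Sheaves in federated learning.} The objective and the algorithm studied here are due to \citet{issaid2025}. \citet{ghalkha2025} extend them to multimodal learning, and their analysis also assumes uniformly bounded parameters. \citet{dacunto2026} prove deterministic and stochastic guarantees for a different formulation, in which orthogonal or Stiefel maps act on normalized representations. In that formulation the coupled quantities are bounded by construction.

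\textbf{Evolving sheaves.} \citet{hansen2021} introduced the joint gradient flow of node values and restriction maps, along which the norm of the coboundary does not increase. \citet{bosca2026} study constrained versions. These flows are continuous-time precursors of {\alg} without general local losses. \citet{dinino2025} constrain the learned maps to exclude the trivial solution, an issue we return to in Remark~\ref{rem:local}.

\textbf{Adaptive filtering.} On a single edge, the map update is a least-mean-squares (LMS) recursion with zero target, and our normalized rule is the classical normalized LMS step. The energy identity behind Lemma~\ref{lem:budget}, and its first summability bound, are forms of known results in that field \citep{hassibi1996,sayed2003}. We apply the identity to the squared Gram matrix of the maps to control their feedback on the models.

\textbf{Optimization without global smoothness.} The standard analysis of alternating gradient methods requires each block step to decrease the objective and the block smoothness constants to stay bounded \citep{bolte2014}. Theorem~\ref{thm:main}(a), with the normalized step, requires neither. Our finite-horizon upper bounds use two familiar devices: controlling local smoothness over the region reachable in a given number of steps \citep{zhang2020,ward2023}, and stopping a stochastic method when it leaves a good region \citep{li2023}. The sharp constant and the lower bound in Theorem~\ref{thm:minimax} need further arguments specific to the sheaf coupling.

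\section{Sheaf-based FMTL without a Bounded Domain}
\subsection{Problem Setting}
Let $\mathcal G=([N],\mathcal E)$ be a simple graph with maximum degree $\delta$ and neighbourhoods $\mathcal N_i$. Each edge is listed once, with an arbitrary orientation. Client $i$ holds a loss $f_i$, a model $\theta_i\in\R^{d_i}$ and maps $P_{ij}\in\R^{d_{ij}\times d_i}$ for $j\in\mathcal N_i$, where $d_{ij}=d_{ji}$. For $\lambda>0$, the objective is
\begin{equation}\label{eq:obj}
\Psi(\theta,P)=f(\theta)+\frac\lambda2\,\theta^TL_{\mathcal F}(P)\theta
=\sum_{i=1}^Nf_i(\theta_i)+\frac\lambda2\sum_{(i,j)\in\mathcal E}\|P_{ij}\theta_i-P_{ji}\theta_j\|^2,
\end{equation}
where $L_{\mathcal F}(P)$ is the sheaf Laplacian. With this normalization, the updates of \citet{issaid2025} are gradient steps on $\Psi$. Taking $P=0$ shows that $\Psi^\star:=\inf\Psi=\inf f$.

\subsection{An Edgewise View of the Restriction Maps}
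For an edge $e=(i,j)$, put
\[
z_e=\begin{bmatrix}\theta_i\\ \theta_j\end{bmatrix},\qquad B_e=[\,P_{ij},\,-P_{ji}\,],\qquad r_e=B_ez_e .
\]
The regularizer equals $\frac\lambda2\sum_e\|r_e\|^2$. A superscript $k$ denotes evaluation at $(\theta^k,P^k)$. We write
\[
u^k=\lambda L_{\mathcal F}(P^k)\theta^k,\qquad G^k=\nabla f(\theta^k)+u^k,\qquad H_e^k=\lambda r_e^k(z_e^k)^T
\]
for the coupling force, the gradient in $\theta$ and the gradient in $B_e$. With $\|H^k\|^2=\sum_e\|H_e^k\|_F^2$, we have $\|\nabla\Psi^k\|^2=\|G^k\|^2+\|H^k\|^2$. We measure the initial maps in operator norm by
\[
\Lambda=\max_i\sum_{e\ni i}\|B_e^0\|_2^2 .
\]

The map step is
\begin{equation}\label{eq:map}
B_e^k=B_e^{k-1}\big(I-\lambda\eta_e^k\,z_e^k(z_e^k)^T\big),\qquad k\ge1,
\end{equation}
with either the constant or the normalized rule:
\[
\text{(C)}\quad \eta_e^k=\eta,\qquad\qquad \text{(N)}\quad \eta_e^k=\frac{\eta}{1+\lambda\eta\|z_e^k\|^2}.
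\]
Rule (C) is that of {\alg}. Rule (N) is the corresponding proximal step, and the two agree to first order in $\eta$. When (C) is used with a bound $\|z_e^k\|\le D$ such that $\lambda\eta D^2<2$, we set
\[
\kappa=1\ \text{ if }\lambda\eta D^2\le\sqrt2,\qquad \kappa=\frac{2-\lambda\eta D^2}{4}\ \text{ otherwise.}
\]
Under (N) we set $\kappa=1$. The next lemma does not depend on how the models are generated.

\begin{lemma}\label{lem:budget}
Fix an edge and omit its index. Let $(z^k)_{k\ge1}$ be any finite or infinite sequence. Let $B^k$ follow \eqref{eq:map}, either under (N), or under (C) with $\|z^k\|\le D$ and $\lambda\eta D^2<2$. Then $\|B^k\|_2$ is nonincreasing, and
\[
\sum_{k\ge1}\big(2\lambda\eta\|r^k\|^2+\eta^2\|H^k\|_F^2\big)\le\frac{\|B^0\|_F^2}{\kappa},\qquad
\sum_{k\ge1}\|(B^k)^Tr^k\|^2\le\frac{\|B^0(B^0)^T\|_F^2}{4\kappa\lambda\eta}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
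\end{proof}

\subsection{Algorithm \& Convergence Analysis}
Each map step is preceded by the model step
\begin{equation}\label{eq:model}
\theta^{k+1}=\theta^k-\alpha(G^k+\xi^k),
\end{equation}
where $\xi^k$ is the error in the local gradients. The initial point is deterministic. Algorithm~\ref{alg:main} is a decentralized implementation of \eqref{eq:map} and \eqref{eq:model}. Under (C), it produces exactly the iterates of {\alg}.

\begin{algorithm}[t]
\caption{{\alg} with constant (C) or normalized (N) map steps}
\label{alg:main}
\begin{algorithmic}[1]
\State Neighbours exchange $P_{ij}^0\theta_i^0$ and store $r_{ij}^0=P_{ij}^0\theta_i^0-P_{ji}^0\theta_j^0$.
\For{$k=0,1,\dots$, each client $i$ in parallel}
\State $\theta_i^{k+1}=\theta_i^k-\alpha\big(\nabla f_i(\theta_i^k)+\xi_i^k+\lambda\sum_{j\in\mathcal N_i}(P_{ij}^k)^Tr_{ij}^k\big)$
\For{$j\in\mathcal N_i$}
\State Send $P_{ij}^k\theta_i^{k+1}$ and $\|\theta_i^{k+1}\|^2$ to $j$, and receive the counterparts.
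\State $\tilde r=P_{ij}^k\theta_i^{k+1}-P_{ji}^k\theta_j^{k+1}$, \quad $s=\|\theta_i^{k+1}\|^2+\|\theta_j^{k+1}\|^2$
\State $\tau=\lambda\eta$ under (C), \quad $\tau=\lambda\eta/(1+\lambda\eta s)$ under (N)
\State $P_{ij}^{k+1}=P_{ij}^k-\tau\,\tilde r\,(\theta_i^{k+1})^T$, \quad $r_{ij}^{k+1}=(1-\tau s)\tilde r$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The extra scalar lets both endpoints compute the new residual. An iteration therefore needs one message of $d_{ij}+1$ numbers in each direction, whereas the original implementation sends two messages of $d_{ij}$ numbers.
\end{remark}

\textbf{Assumption 1 (Smoothness).} Every $f_i$ is bounded below and has an $L$-Lipschitz gradient.

\textbf{Assumption 2 (Edgewise boundedness).} Almost surely, $\|z_e^k\|\le D$ for all $e$ and $k$.

\textbf{Assumption 3 (Gradient noise).} Conditionally on the past, $\xi^k$ has mean zero and second moment at most $\sigma^2$. Exact gradients correspond to $\sigma=0$.

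Assumption 2 follows from the bounded domain assumption of \citet{issaid2025}, with $D=D_\theta$. Among our three theorems, it is used only in case (C) of the first.

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 3 hold, let $0<\alpha<2/L$, and put $c=1-\alpha L/2$. Use either rule (N) with any $\eta>0$, or rule (C) under Assumption 2 with $0<\eta<2/(\lambda D^2)$. Define
\[
U=\|u^0\|^2+\frac{\lambda\delta}{4\kappa\eta}\sum_e\|B_e^0(B_e^0)^T\|_F^2,\qquad
M=\|H^0\|^2+\frac1{\kappa\eta^2}\sum_e\|B_e^0\|_F^2 .
\]
\begin{enumerate}
\item[(a)] For every $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Psi^k\|^2\le\frac1K\left(\frac{2(f(\theta^0)-\Psi^\star)}{\alpha c}+\frac U{c^2}+M\right)+\frac{\alpha L\sigma^2}{c}.
\end{equation}
\item[(b)] If $\sigma=0$, the sequences $\nabla\Psi^k$, $\nabla f_i(\theta_i^k)$ and $r_e^k$ are square summable. In particular, they all tend to zero.
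\item[(c)] If $\sigma=0$ and also $\bar c:=1-\alpha(L+\lambda\Lambda)/2>0$, then
\[
\frac1K\sum_{k=1}^{K}\|\nabla\Psi^k\|^2\le\frac{\Psi^0-\Psi^\star}{K\min\{\alpha\bar c,\ \kappa\eta\}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In part (a), $\alpha$ is not limited by the curvature of the regularizer, however large that curvature is. To compare the dependence on $N$, consider a bounded-degree graph on which all per-client and per-edge quantities have order one. For $\sigma=0$, the bound \eqref{eq:main} is then $\mathcal O(N/K)$. The right-hand side of \eqref{eq:old} has order at least $N^2/K$, because $\rho\le1/(2NL)$. Part (c) is a corrected form of \eqref{eq:old} that keeps the initial gap as its only numerator.

\begin{remark}\label{rem:local}
Part (b) shows that each client approaches stationarity for its own loss. If the losses are strongly convex, the models converge to those obtained without collaboration. This reflects the fact that $P=0$ is feasible in \eqref{eq:obj}. In this regime, any benefit of the coupling must come from finite training time or from the choice among stationary points. Our results concern the optimization dynamics and make no claim about test accuracy.
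\end{remark}

We now keep rule (C) and drop Assumption 2. Fix $\lambda$. Let $\mathcal C(L,\Delta,R)$ be the class of all instances, on any graph and in any dimensions, that satisfy Assumption 1 and
\[
\Psi^0-\Psi^\star\le\Delta,\qquad \max_e\|z_e^0\|\le R,\qquad \Lambda\le R^2 .
\]
These three conditions concern only the initial point. For rule (C) with exact gradients, define
\[
W_K(\alpha,\eta)=\sup_{\mathcal C(L,\Delta,R)}\ \frac1K\sum_{k=0}^{K-1}\|\nabla\Psi^k\|^2,\qquad h_K=\sqrt{\frac2{\lambda\Delta K}} .
\]

\begin{theorem}\label{thm:minimax}
Fix $L,\lambda,\Delta,R>0$ and let $K\to\infty$.
\begin{enumerate}
\item[(a)] For $\alpha=\eta=(1-K^{-1/6})h_K$,
\[
W_K(\alpha,\eta)\le\big(1+\mathcal O(K^{-1/6})\big)\sqrt{\frac{\lambda\Delta^3}{2K}} .
\]
\item[(b)] If $R^2\ge\max\{8\Delta/L,\sqrt{2\Delta/\lambda}\}$, then
\[
\inf_{\alpha,\eta>0}W_K(\alpha,\eta)\ge\left(\Big(1+\frac{8\Delta}{LR^2}\Big)^{-4}-o(1)\right)\sqrt{\frac{\lambda\Delta^3}{2K}} .
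\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

The two bounds have the same order for every $R$ allowed in (b), and their constants agree as $R\to\infty$. Thus no constant learning rates, even ones tuned to $K$, give the unmodified algorithm an $\mathcal O(1/K)$ rate under smoothness alone. Rule (N) achieves that rate uniformly on the same class, by Theorem~\ref{thm:main}(c). The last theorem shows that gradient noise does not worsen the exponent $1/2$.

\begin{theorem}\label{thm:stoch}
Consider an instance in $\mathcal C(L,\Delta,R)$ under Assumption 3. Let $\bar L=L+\lambda R^2$, $0<\alpha\le1/\bar L$ and $p\in(0,1)$, and set
\[
\Gamma=\Delta+\tfrac12\bar L\alpha^2\sigma^2K,\qquad D=R+\sqrt{(8\alpha K\Gamma+4\alpha^2\sigma^2K)/p},\qquad \eta=\frac1{\lambda D^2}.
\]
Under rule (C), with probability at least $1-p$,
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla\Psi^k\|^2\le\frac{2\Gamma}{pK}\max\Big\{\frac2\alpha,\ \lambda D^2\Big\}+\frac{2\lambda R^2\Delta}K .
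\]
For $\alpha=1/(\bar L\sqrt K)$, the right-hand side is $\mathcal O(p^{-2}K^{-1/2})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stoch}.
\end{proof}

\section{Worst-Case Instances}
\subsection{Setup}\label{sec:setup}
All our instances have two clients and one edge, with $d_{12}=1$. Take an $L$-smooth function $F$ that is bounded below, a vector $z$ and a row vector $B$. Put
\[
f_1=f_2=\tfrac12F(\sqrt2\,\cdot\,),\qquad \theta_1=\theta_2=z/\sqrt2,\qquad P_{12}=-P_{21}=B/\sqrt2 .
\]
The losses are $L$-smooth, $\Psi=F(z)+\frac\lambda2(Bz)^2$ and $\Psi^\star=\inf F$. Moreover, $\|\theta\|=\|z_e\|=\|z\|$ and $\|B_e\|_2=\|B\|$. Under (C) with exact gradients, the iterates keep this form. Writing the iteration as a subscript and $r_k=B_kz_k$, they satisfy
\begin{equation}\label{eq:reduced}
z_{k+1}=z_k-\alpha\big(\nabla F(z_k)+\lambda r_kB_k^T\big),\qquad B_{k+1}=B_k-\lambda\eta\,(B_kz_{k+1})\,z_{k+1}^T .
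\end{equation}
The gradient norms are $\|G^k\|=\|\nabla F(z_k)+\lambda r_kB_k^T\|$ and $\|H^k\|=\lambda|r_k|\|z_k\|$. An instance is therefore specified by $(F,z_0,B_0)$. We write $z=x$ and $B=b$ in dimension one, and $z=(x,y)$ in dimension two.

\subsection{Bounded Models}
\begin{proposition}\label{prop:sharp}
Fix $\alpha,\eta,\lambda,L>0$, and use rule (C) with exact gradients.
\begin{enumerate}
\item[(a)] Let $D>0$. If $\alpha\ge2/L$ or $\eta\ge2/(\lambda D^2)$, there is an instance satisfying Assumptions 1 and 2 on which $\|\nabla\Psi^k\|$ is a positive constant.
\item[(b)] For every $n\ge1$, there is a two-client instance with $f=0$, $\sup_k\lambda\eta\|\theta^k\|^2=1$ and $4\le\alpha\lambda\|B_0\|^2\le6$ such that
\[
\Psi^0-\Psi^\star\le\frac{3\cdot9^{-n}}{\alpha\lambda\eta},\qquad
\|G^{n-1}\|^2\ge\frac{\lambda\|B_0\|^4}{36\,\eta},\qquad
\|H^{n-1}\|^2\ge\frac{\|B_0\|^2}{122\,\eta^2}.
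\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:instances}.
\end{proof}

For $\alpha<1/L$, the instances in (b) meet all the hypotheses of \eqref{eq:old}, with $N=2$ and $D_\theta^2=1/(\lambda\eta)$. At $K=n$, they violate its conclusion by a factor exponential in $n$. They also show that the two sums over edges in $U$ and $M$ are attained up to absolute constants.

\subsection{Unbounded Models}
In $K$ steps, a model can travel a distance of about $\sqrt{\alpha K\Delta}$. The map step amplifies residuals once $\lambda\eta\|z\|^2>2$. This suggests a threshold at $\alpha\eta=h_K^2$. The next lemma, which is the main step in Theorem~\ref{thm:minimax}(b), confirms the failure above it.

\begin{lemma}\label{lem:unstable}
Fix $L,\lambda,\Delta,R>0$ and $\varepsilon\in(0,1]$. For all sufficiently large $K$, we have $W_K(\alpha,\eta)\ge1$ whenever $h_K\le\alpha\le2/L$ and $\alpha\eta\ge(1+\varepsilon)^2h_K^2$.
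\end{lemma}
\begin{proof}
See Appendix~\ref{app:instances}.
\end{proof}

\section{Conclusion}
With bounded models, {\alg} converges at rate $\mathcal O(1/K)$ over the full range $\alpha<2/L$ available to a single client. Without boundedness, its optimally tuned worst-case rate is $\Theta(K^{-1/2})$, and normalizing the map step restores $\mathcal O(1/K)$. Our lower bound concerns constant learning rates and the averaged criterion in \eqref{eq:old}. We leave open the corresponding questions for predetermined schedules and for the best iterate.

\begin{thebibliography}{99}
\bibitem[Ben Issaid et~al.(2025)]{issaid2025}
C.~Ben Issaid, P.~Vepakomma, and M.~Bennis. Tackling feature and sample heterogeneity in decentralized multi-task learning: A sheaf-theoretic approach. arXiv:2502.01145, 2025.

\bibitem[Bolte et~al.(2014)]{bolte2014}
J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Mathematical Programming}, 146:459--494, 2014.

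\bibitem[Bosca \& Ghrist(2026)]{bosca2026}
V.~Bosca and R.~Ghrist. Selective adaptation of beliefs and communication on cellular sheaves. arXiv:2601.22431, 2026.

\bibitem[D'Acunto et~al.(2026)]{dacunto2026}
G.~D'Acunto, E.~Grimaldi, V.~Avino, M.~E. Pandolfo, L.~Di Nino, S.~Barbarossa, and P.~Di Lorenzo. Sheaf-based federated representation learning. arXiv:2608.10016, 2026.

\bibitem[Di Nino et~al.(2025)]{dinino2025}
L.~Di Nino, S.~Barbarossa, and P.~Di Lorenzo. Learning sheaf Laplacian optimizing restriction maps. arXiv:2501.19207, 2025.

\bibitem[Dinh et~al.(2022)]{dinh2022}
C.~T. Dinh, T.~T. Vu, N.~H. Tran, M.~N. Dao, and H.~Zhang. A new look and convergence rate of federated multitask learning with Laplacian regularization. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 2022.

\bibitem[Ghalkha et~al.(2025)]{ghalkha2025}
A.~Ghalkha, Z.~Tian, C.~Ben Issaid, and M.~Bennis. Sheaf-based decentralized multimodal learning for next-generation wireless communication systems. arXiv:2506.22374, 2025.

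\bibitem[Hansen \& Ghrist(2021)]{hansen2021}
J.~Hansen and R.~Ghrist. Opinion dynamics on discourse sheaves. \emph{SIAM Journal on Applied Mathematics}, 81(5), 2021. arXiv:2005.12798.

\bibitem[Hassibi et~al.(1996)]{hassibi1996}
B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Transactions on Signal Processing}, 44(2):267--280, 1996.

\bibitem[Li et~al.(2023)]{li2023}
H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, and A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Sayed et~al.(2003)]{sayed2003}
A.~H. Sayed, T.~Y. Al-Naffouri, and V.~H. Nascimento. Energy conservation in adaptive filtering. In \emph{Nonlinear Signal and Image Processing: Theory, Methods, and Applications}, pp.~1--35. CRC Press, 2003.

\bibitem[Smith et~al.(2017)]{smith2017}
V.~Smith, C.-K. Chiang, M.~Sanjabi, and A.~Talwalkar. Federated multi-task learning. \emph{Advances in Neural Information Processing Systems}, 30, 2017.

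\bibitem[Ward \& Kolda(2023)]{ward2023}
R.~Ward and T.~G. Kolda. Convergence of alternating gradient descent for matrix factorization. arXiv:2305.06927, 2023.

\bibitem[Zhang \& Hong(2020)]{zhang2020}
J.~Zhang and M.~Hong. First-order algorithms without Lipschitz gradient: A sequential local optimization approach. arXiv:2010.03194, 2020.
\end{thebibliography}

\appendix
\section{Supporting Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix $k\ge1$ and write
\[
\tau=\lambda\eta^k,\qquad \beta=\tau\|z^k\|^2\in[0,2),\qquad w=\tau(2-\beta),\qquad \tilde r=B^{k-1}z^k,\qquad A^k=B^k(B^k)^T .
\]
Since $(I-\tau z^k(z^k)^T)^2=I-wz^k(z^k)^T$, the update \eqref{eq:map} gives
\begin{equation}\label{eq:energy}
r^k=(1-\beta)\tilde r,\qquad A^{k-1}=A^k+w\,\tilde r\tilde r^T .
\end{equation}
Thus $A^k\preceq A^{k-1}$, and $\|B^k\|_2$ is nonincreasing. With $t=\lambda\eta\|z^k\|^2$, we claim that
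\begin{equation}\label{eq:key}
w\ge\kappa\lambda\eta\,(2+t)(1-\beta)^2 .
\end{equation}
Under (N), $\beta=t/(1+t)$ and both sides equal $\lambda\eta(2+t)/(1+t)^2$. Under (C), $\beta=t$, $w=\lambda\eta(2-t)$, and
\[
(2+t)(1-t)^2=(2-t)-t(2-t^2).
\]
This is at most $2-t$ when $t\le\sqrt2$, so \eqref{eq:key} then holds with $1$ in place of $\kappa$. It is at most $4$ on $[0,2]$, which proves \eqref{eq:key} in the remaining case.

Taking traces and squared Frobenius norms in \eqref{eq:energy}, and using \eqref{eq:key}, we obtain
\begin{align*}
\operatorname{tr}A^{k-1}-\operatorname{tr}A^k&=w\|\tilde r\|^2\ge\kappa\big(2\lambda\eta+\lambda^2\eta^2\|z^k\|^2\big)\|r^k\|^2,\\
\|A^{k-1}\|_F^2-\|A^k\|_F^2&\ge2w\,\tilde r^TA^k\tilde r\ge4\kappa\lambda\eta\,\|(B^k)^Tr^k\|^2 .
\end{align*}
Both inequalities telescope, and $\|H^k\|_F=\lambda\|r^k\|\|z^k\|$.
\end{proof}

\begin{lemma}\label{lem:descent}
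Suppose that the map steps $1,\dots,k$ satisfy the hypothesis of Lemma~\ref{lem:budget} on every edge.
\begin{enumerate}
\item[(a)] The function $\Psi(\cdot,P^k)$ is $(L+\lambda\Lambda)$-smooth. In particular, if $\xi^k=0$, then
\[
\Psi(\theta^{k+1},P^k)\le\Psi^k-\alpha\bar c\,\|G^k\|^2,\qquad \bar c=1-\alpha(L+\lambda\Lambda)/2 .
\]
\item[(b)] If $k\ge1$, the $k$th map step lowers the term of $\Psi$ belonging to edge $e$ by at least $\kappa\eta\|H_e^k\|_F^2$. If $\lambda\eta\|z_e^k\|^2\le\sqrt2$, the decrease is at least $\eta\|H_e^k\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $f$ is $L$-smooth, because its summands depend on disjoint blocks of variables. For every $\theta$, Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:Lambda}
\theta^TL_{\mathcal F}(P^k)\theta\le\sum_{e=(i,j)}\|B_e^0\|_2^2\big(\|\theta_i\|^2+\|\theta_j\|^2\big)\le\Lambda\|\theta\|^2 .
\end{equation}
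This proves (a). In the notation of the previous proof, the decrease in (b) is
\[
\frac\lambda2\big(\|\tilde r\|^2-\|r^k\|^2\big)=\frac\lambda2\,w\,\|z^k\|^2\|\tilde r\|^2\ge\kappa\eta\lambda^2\|z^k\|^2\|r^k\|^2,
\]
by \eqref{eq:key}. As noted there, $\kappa$ can be replaced by $1$ when $t\le\sqrt2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The $i$th block of $u^k$ is the sum, over at most $\delta$ edges $e\ni i$, of the block of $\lambda(B_e^k)^Tr_e^k$ belonging to client $i$. By Cauchy--Schwarz,
\[
\|u^k\|^2\le\delta\lambda^2\sum_e\|(B_e^k)^Tr_e^k\|^2 .
\]
Lemma~\ref{lem:budget} therefore gives, almost surely,
\begin{equation}\label{eq:UM}
\sum_{k\ge0}\|u^k\|^2\le U,\qquad \sum_{k\ge0}\|H^k\|^2\le M .
\end{equation}
Since $u^k$ is bounded and $\nabla f$ is Lipschitz, every $\theta^k$ is square integrable. All the expectations below are thus finite.

Let $\E_k$ denote expectation conditional on the past. We apply smoothness to $f$ alone and substitute $\nabla f(\theta^k)=G^k-u^k$:
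\begin{align*}
\E_kf(\theta^{k+1})&\le f(\theta^k)-\alpha\langle G^k-u^k,G^k\rangle+\frac{L\alpha^2}2\big(\|G^k\|^2+\sigma^2\big)\\
&=f(\theta^k)-\alpha c\|G^k\|^2+\alpha\langle u^k,G^k\rangle+\frac{L\alpha^2\sigma^2}2\\
&\le f(\theta^k)-\frac{\alpha c}2\|G^k\|^2+\frac\alpha{2c}\|u^k\|^2+\frac{L\alpha^2\sigma^2}2 .
\end{align*}
Summing over $k$, and using $f\ge\Psi^\star$ and \eqref{eq:UM}, yields
\[
\sum_{k=0}^{K-1}\E\|G^k\|^2\le\frac{2(f(\theta^0)-\Psi^\star)}{\alpha c}+\frac U{c^2}+\frac{K\alpha L\sigma^2}c .
\]
Adding the second bound in \eqref{eq:UM} proves (a).

For $\sigma=0$, letting $K\to\infty$ shows that $G^k$ and $H^k$ are square summable. So is $\nabla f(\theta^k)=G^k-u^k$, by \eqref{eq:UM}, and so is $r_e^k$, by Lemma~\ref{lem:budget}. This proves (b).

Finally, Lemma~\ref{lem:descent} gives $\Psi^{k+1}\le\Psi^k-\alpha\bar c\|G^k\|^2-\kappa\eta\|H^{k+1}\|^2$. Summing over $0\le k\le K$ proves (c). \qed

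\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Write $h=h_K$ and $S=\sum_{k=0}^{K-1}\|\nabla\Psi^k\|^2$, and note that $\Delta/(hK)=\sqrt{\lambda\Delta^3/(2K)}$. Throughout, $K$ is sufficiently large.

\subsection{Upper Bound}
All estimates in this subsection are uniform over $\mathcal C(L,\Delta,R)$. Put $\varepsilon=K^{-1/6}$, so that $\alpha=\eta=(1-\varepsilon)h$ and $\bar c=1-\mathcal O(K^{-1/2})$.

\textbf{Step 1: the map step stays stable.} Let $D=R+\sqrt{\alpha K\Delta/\bar c}$. Then
\begin{equation}\label{eq:stable}
\lambda\eta D^2=2(1-\varepsilon)^2+\mathcal O(K^{-1/4})\le2-\varepsilon .
\end{equation}
We show by induction that $\|z_e^k\|\le D$ for all $e$ and all $k\le K$. This is true for $k=0$. If it holds up to some $k<K$, Lemma~\ref{lem:descent} gives
\[
\alpha\bar c\sum_{j=0}^k\|G^j\|^2\le\Psi^0-\Psi(\theta^{k+1},P^k)\le\Delta .
\]
By Cauchy--Schwarz, $\|\theta^{k+1}-\theta^0\|\le\sqrt{\alpha K\Delta/\bar c}$, which completes the induction. It follows that $\Psi^k\le\Psi^0$ for $k\le K$. Since $f\ge\Psi^\star$, we have
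\begin{equation}\label{eq:apriori}
\sum_e\|r_e^k\|^2\le\frac{2\Delta}\lambda\quad(k\le K),\qquad
\sum_{j=1}^K\|\theta^j-\theta^{j-1}\|^2\le\frac{\alpha\Delta}{\bar c}.
\end{equation}
In particular, $\|H^0\|^2\le2\lambda R^2\Delta$.

Let $\beta_e^k=\lambda\eta\|z_e^k\|^2$. Call a pair $(e,k)$ with $1\le k<K$ \emph{stiff} if $\beta_e^k>\sqrt2$, and \emph{regular} otherwise. Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:regular}
\alpha\bar c\sum_{k=0}^{K-1}\|G^k\|^2+\eta\sum_{(e,k)\text{ regular}}\|H_e^k\|_F^2\le\Delta .
\end{equation}

\textbf{Step 2: stiff pairs contribute a lower-order term.} By \eqref{eq:apriori} and \eqref{eq:stable}, for $0\le j\le k\le K$,
\[
\Big|\sqrt{\beta_e^k}-\sqrt{\beta_e^j}\Big|\le\sqrt{\lambda\eta\alpha\Delta(k-j)/\bar c}\le\sqrt{2(k-j)/K}.
\]
Let $m=\lfloor K/8\rfloor$ and let $(e,k)$ be stiff. Then $\beta_e^j>1/4$ for $\max\{0,k-m\}\le j\le k$. Since $\beta_e^0\le\lambda\eta R^2<1/4$, we must have $k>m$. Together with \eqref{eq:stable} and $\varepsilon\le1/4$, this shows that $|1-\beta_e^j|\le q:=1-\varepsilon$ on the whole window $k-m\le j\le k$.

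By \eqref{eq:energy},
\[
r_e^j=(1-\beta_e^j)\big(r_e^{j-1}+B_e^{j-1}(z_e^j-z_e^{j-1})\big).
\]
Set $a_e^j=\|B_e^0\|_2\|z_e^j-z_e^{j-1}\|$. Iterating over the window gives
\[
\|r_e^k\|\le q^m\|r_e^{k-m}\|+\sum_{l=0}^{m-1}q^la_e^{k-l}.
\]
Since $\sum_lq^l\le1/\varepsilon$, Cauchy--Schwarz yields
\[
\|r_e^k\|^2\le2q^{2m}\|r_e^{k-m}\|^2+\frac2\varepsilon\sum_{l=0}^{m-1}q^l(a_e^{k-l})^2 .
\]
The second inequality in \eqref{eq:Lambda} and \eqref{eq:apriori} imply $\sum_e\sum_{j=1}^K(a_e^j)^2\le R^2\alpha\Delta/\bar c$. Also, $\|H_e^k\|_F^2\le(2\lambda/\eta)\|r_e^k\|^2$ by \eqref{eq:stable}. Hence
\[
\sum_{(e,k)\text{ stiff}}\|H_e^k\|_F^2\le\frac{8Kq^{2m}\Delta}\eta+\frac{4\lambda R^2\alpha\Delta}{\eta\bar c\,\varepsilon^2}=\mathcal O(K^{1/3}),
\]
because $\alpha=\eta$ and $q^{2m}\le e^{-2m\varepsilon}$ decays faster than any power of $K$. Combining this with \eqref{eq:regular} and the bound on $\|H^0\|^2$, we conclude that
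\[
S\le\frac\Delta{\alpha\bar c}+\mathcal O(K^{1/3})=\big(1+\mathcal O(K^{-1/6})\big)\frac\Delta h .
\]
This proves (a).

\subsection{Lower Bound}
Now fix $\varepsilon\in(0,1]$, and put $\bar h=(1+\varepsilon)h$ and $\zeta=8\Delta/(LR^2)\le1$. For fixed $\mu>0$, and uniformly in $0<t\le\bar h$,
\begin{equation}\label{eq:geom}
\sum_{k=0}^{K-1}(1-\mu t)^{2k}\ge\frac{1-(1-\mu\bar h)^{2K}}{2\mu\bar h}=\frac{1-o(1)}{2\mu\bar h}.
\end{equation}
We use the instances of Section~\ref{sec:setup}. Three cases cover all $\alpha,\eta>0$.

\textbf{Case 1: $\alpha\le\bar h$ or $\alpha\ge2/L$.} Take $F(x,y)=\frac L2(x-\sqrt{2\Delta/L})^2$, $z_0=0$ and $B_0=(0,R)$. This instance lies in $\mathcal C(L,\Delta,R)$. Along the trajectory, $y_k=0$, $B_k=B_0$ and $r_k=0$. Therefore
\[
S=2L\Delta\sum_{k=0}^{K-1}(1-\alpha L)^{2k}.
\]
If $\alpha\ge2/L$, then $S\ge2L\Delta K$. If $\alpha\le\bar h$, then $S\ge(1-o(1))\Delta/\bar h$ by \eqref{eq:geom}.

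\textbf{Case 2: $\alpha<2/L$ and $\eta\le\bar h$.} Take $F(x)=\frac L8(x-R)^2$, $x_0=R$ and $b_0=\sqrt{2\Delta/(\lambda R^2)}\le R$. The initial gap is $\Delta$, and $\lambda b_0^2=\zeta L/4$. The recursion \eqref{eq:reduced} reads
\[
x_{k+1}=(1-t_k)x_k+t_k\,\frac{R}{1+4\lambda b_k^2/L},\qquad b_{k+1}=(1-\lambda\eta x_{k+1}^2)\,b_k,
\]
where $t_k=\alpha(L/4+\lambda b_k^2)$. We have $\lambda\eta R^2<1$, and $t_k\in(0,1]$ as long as $|b_k|\le b_0$. Induction then gives
\[
\frac R{1+\zeta}\le x_k\le R,\qquad (1-\lambda\eta R^2)^kb_0\le b_k\le b_0 .
\]
Keeping only the map gradients and applying \eqref{eq:geom} with $\mu=\lambda R^2$, we get
\[
S\ge\sum_{k=0}^{K-1}\lambda^2b_k^2x_k^4\ge\frac{2\lambda R^2\Delta}{(1+\zeta)^4}\sum_{k=0}^{K-1}(1-\lambda\eta R^2)^{2k}\ge\frac{(1-o(1))\Delta}{(1+\zeta)^4\,\bar h}.
\]

\textbf{Case 3: $\bar h<\alpha<2/L$ and $\eta>\bar h$.} Lemma~\ref{lem:unstable} gives $W_K(\alpha,\eta)\ge1$.

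In every case, $W_K(\alpha,\eta)\ge(1-o(1))(1+\zeta)^{-4}(1+\varepsilon)^{-1}\Delta/(hK)$, uniformly in $\alpha$ and $\eta$. Since $\varepsilon$ is arbitrary, (b) follows. \qed

\section{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}
Let $T$ be the first $k\le K$ with $\|\theta^k-\theta^0\|>D-R$, and let $T=K$ if there is none. The event $\{k<T\}$ is determined before $\xi^k$ is drawn. On this event, Lemma~\ref{lem:descent} applies with $\kappa=1$, because $\lambda\eta D^2=1$. Thus
\begin{align*}
\Psi(\theta^{k+1},P^k)&\le\Psi^k-\alpha\langle G^k,G^k+\xi^k\rangle+\tfrac12\bar L\alpha^2\|G^k+\xi^k\|^2&&(0\le k<T),\\
\Psi^k&\le\Psi(\theta^k,P^{k-1})-\eta\|H^k\|^2&&(1\le k<T).
\end{align*}
We sum these inequalities, use $\Psi(\theta^T,P^{T-1})\ge\Psi^\star$ and $\alpha\bar L\le1$, and take expectations. This gives $\E Z\le\Gamma$, where
\[
Z=\frac\alpha2\sum_{0\le k<T}\|G^k\|^2+\eta\sum_{1\le k<T}\|H^k\|^2 .
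\]
By Cauchy--Schwarz and the orthogonality of martingale increments,
\[
\E\|\theta^T-\theta^0\|^2\le2\alpha^2K\,\E\sum_{k<T}\|G^k\|^2+2\alpha^2\,\E\Big\|\sum_{k<T}\xi^k\Big\|^2
\le4\alpha K\Gamma+2\alpha^2\sigma^2K=\frac p2(D-R)^2 .
\]
Two applications of Markov's inequality show that, with probability at least $1-p$, both $\|\theta^T-\theta^0\|\le D-R$ and $Z\le2\Gamma/p$. The first inequality forces $T=K$. The second, together with $\|H^0\|^2\le2\lambda R^2\Delta$, then gives the stated bound. For $\alpha=1/(\bar L\sqrt K)$, we have $\Gamma=\mathcal O(1)$ and $D^2=\mathcal O(\sqrt K/p)$. \qed

\section{Proofs for the Worst-Case Instances}\label{app:instances}
\subsection{Proof of Proposition~\ref{prop:sharp}}
(a) If $\alpha\ge2/L$, take $F(x,y)=x^2/\alpha$, $z_0=(D,0)$ and $B_0=(0,1)$. Then $z_k=(-1)^kz_0$, $r_k=0$ and $\|\nabla\Psi^k\|=2D/\alpha$.

If $\lambda\eta D^2\ge2$, take $x_0=\sqrt{2/(\lambda\eta)}\le D$, $b_0=1$ and $F(x)=\frac L2(x-x_0)^2-\lambda x_0x$. Then $x_k=x_0$, $b_k=(-1)^k$ and $\|\nabla\Psi^k\|=\lambda x_0^2$.

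(b) Take $F=0$ in dimension one, and put $s_k=\alpha\lambda b_k^2$ and $\beta_k=\lambda\eta x_k^2$. The recursion \eqref{eq:reduced} gives
\[
\beta_{k+1}=(1-s_k)^2\beta_k,\qquad s_{k+1}=(1-\beta_{k+1})^2s_k .
\]
We prescribe $\beta_n=1$ and $s_{n-1}=4$, and solve backwards:
\[
\beta_k=\frac{\beta_{k+1}}{(s_k-1)^2}\quad(0\le k<n),\qquad s_{k-1}=\frac{s_k}{(1-\beta_k)^2}\quad(1\le k<n).
\]
Backward induction shows that $s_k\ge4$ and $\beta_k\le9^{k-n}$ for $k<n$. Hence
\[
4\le s_0\le4\Big(1-\sum_{j\ge1}9^{-j}\Big)^{-2}<6 .
\]
Start the algorithm from the corresponding positive $x_0$ and $b_0$. Since $\beta_n=1$, we get $b_n=0$, after which the iterates are constant. Thus $\sup_k\beta_k=1$. Finally,
\[
\Psi^0-\Psi^\star=\frac{s_0\beta_0}{2\alpha\lambda\eta},\qquad
\|G^{n-1}\|^2=\frac{16}{9\alpha^2\lambda\eta}=\frac{16}{9s_0^2}\cdot\frac{\lambda b_0^4}\eta,\qquad
\|H^{n-1}\|^2=\frac{b_{n-1}^2}{81\eta^2}=\frac4{81s_0}\cdot\frac{b_0^2}{\eta^2}.
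\]
The three claimed bounds follow from $s_0<6$ and $\beta_0\le9^{-n}$. \qed

\subsection{Proof of Lemma~\ref{lem:unstable}}
In our instance, the model moves inside the kernel of its restriction map until the map step has become unstable. A small bump in the loss then creates a residual, which grows geometrically. All asymptotic estimates below depend only on $L,\lambda,\Delta,R,\varepsilon$. They are uniform in $\alpha$, $\eta$ and the iteration index.

\textbf{Step 1: the instance.} Define
\[
X=\sqrt{\frac{\alpha K\Delta}{1+\varepsilon}},\quad Y=X\sqrt{\frac{2+\varepsilon}{2+2\varepsilon}},\quad v=\frac XK,\quad g=\frac v\alpha,\quad n=K-\lceil\sqrt K\rceil,\quad \nu=K^{-3}.
\]
The hypotheses on $\alpha$ and $\eta$ give
\begin{equation}\label{eq:scales}
\lambda\eta Y^2\ge2+\varepsilon,\qquad \alpha K=\Omega(K^{1/2}),\qquad v=\Omega(K^{-3/4}),\qquad g=\mathcal O(K^{-1/4}).
\end{equation}
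Define $\phi$ by $\phi(0)=0$, $\phi'(x)=-g$ for $x\le X$, and $\phi'(x)=\min\{0,-g+\frac L2(x-X)\}$ for $x\ge X$. Fix a smooth function $\omega:\R^2\to\R$, supported in the disc of radius $1/2$ about the origin, with $\nabla\omega(0)=(0,-1)$. Let $C_\omega$ bound $|\omega|$, $\|\nabla\omega\|$ and $\|\nabla^2\omega\|_2$. Set
\[
F(z)=\phi(x)+\nu v\,\omega\Big(\frac{z-(nv,0)}v\Big),\qquad z_0=0,\qquad B_0=(0,1/K).
\]
The smoothness constant of $F$ is at most $L/2+C_\omega\nu/v\le L$. The initial gap is at most
\[
gX+\frac{g^2}L+C_\omega\nu v=\frac\Delta{1+\varepsilon}+o(1)\le\Delta .
\]
So the instance belongs to $\mathcal C(L,\Delta,R)$ for large $K$.

Let $w_k$ be the gradient of the bump term at $z_k$, so that $\|w_k\|\le C_\omega\nu$. Let $p_k$ be the first entry of $B_k$, and let $\beta_k=\lambda\eta\|z_k\|^2$. For $k\le n$, the recursion \eqref{eq:reduced} gives $z_k=(kv,0)$, $B_k=B_0$ and $r_k=0$. At the next step, $z_{n+1}=((n+1)v,\alpha\nu)$. Since $(n+1)v=(1-o(1))X\ge Y$, we have $\beta_{n+1}\ge2+\varepsilon$, and hence
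\begin{equation}\label{eq:seed}
|r_{n+1}|=(\beta_{n+1}-1)\,\alpha\nu/K\ge\alpha\nu/K .
\end{equation}

\textbf{Step 2: geometric growth.} Suppose, for a contradiction, that $\sum_{k=0}^{K-1}\|\nabla\Psi^k\|^2\le K$. Put $\gamma=1+\varepsilon/2$ and $C=2\gamma/(\gamma-1)$. We claim that
\begin{equation}\label{eq:claim}
x_k\ge Y\quad\text{and}\quad|r_k|\ge\gamma|r_{k-1}|\qquad\text{for } n<k<K .
\end{equation}
This holds for $k=n+1$. Assume it for the indices $n+1,\dots,k$, where $k\le K-2$. For each such index $j$, we have $\beta_j\ge2+\varepsilon$ and
\[
\|B_j-B_{j-1}\|=\frac{\beta_j}{\beta_j-1}\cdot\frac{|r_j|}{\|z_j\|}\le\frac{2|r_j|}Y .
\]
Summing the resulting geometric series gives
\begin{equation}\label{eq:drift}
|p_j|\le\|B_j-B_0\|\le C|r_j|/Y .
\end{equation}
For $n\le l\le k$, let $\Sigma_l=\alpha\lambda Y^{-2}\sum_{j=n+1}^lr_j^2$. Since $\lambda^2Y^2r_j^2\le\|H^j\|^2$, our supposition and \eqref{eq:scales} imply
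\begin{equation}\label{eq:small}
\Sigma_k\le\frac{\alpha K}{\lambda Y^4}=\mathcal O\Big(\frac1{\alpha K}\Big)=o(1),\qquad
\alpha\lambda\|B_k\|^2\le\frac{2\alpha\lambda}{K^2}+2C^2\Sigma_k=o(1).
\end{equation}
Because $\phi'\le0$, the first coordinate of \eqref{eq:reduced} and \eqref{eq:drift} give, for $n\le l\le k$,
\begin{equation}\label{eq:position}
x_{l+1}\ge(n+1)v-\alpha KC_\omega\nu-CY\Sigma_l\ge\big(n+\tfrac34\big)v-CY\Sigma_l .
\end{equation}
Taking $l=k$ shows that $x_{k+1}\ge(1-o(1))X\ge Y$. This is the first half of \eqref{eq:claim} at $k+1$.

For the second half, we expand
\[
B_kz_{k+1}=r_k-\alpha\lambda\|B_k\|^2r_k-\alpha\phi'(x_k)p_k-\alpha B_kw_k
\]
and show that each of the last three terms is $o(|r_k|)$.
\begin{itemize}
\item For the first, this follows from \eqref{eq:small}.
\item For the second, \eqref{eq:drift} gives $|\alpha\phi'(x_k)p_k|\le Cv|r_k|/Y=\mathcal O(1/K)\,|r_k|$.
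\item The third vanishes unless $w_k\ne0$, which requires $x_k\le(n+\frac12)v$. In that case, \eqref{eq:position} with $l=k-1$ gives $CY\Sigma_{k-1}\ge v/4$. Since $\Sigma_{k-1}\le\alpha\lambda Kr_k^2/Y^2$ and $vY=\Theta(\alpha)$, we obtain
\[
r_k^2\ge\frac{vY}{4C\alpha\lambda K}=\Omega(1/K).
\]
On the other hand, \eqref{eq:small} and $\alpha\le2/L$ give $\alpha|B_kw_k|\le\sqrt{\alpha/\lambda}\,C_\omega\nu=\mathcal O(K^{-3})$.
\end{itemize}
Consequently,
\[
|r_{k+1}|=(\beta_{k+1}-1)\,|B_kz_{k+1}|\ge(1+\varepsilon)(1-o(1))|r_k|\ge\gamma|r_k|,
\]
which proves \eqref{eq:claim}.

\textbf{Step 3: the contradiction.} By \eqref{eq:seed} and \eqref{eq:claim}, $|r_{K-1}|\ge\gamma^{\sqrt K-2}\alpha\nu/K$. This exceeds every power of $K$ for large $K$. It contradicts $\lambda^2Y^2r_{K-1}^2\le\|H^{K-1}\|^2\le K$. Hence $W_K(\alpha,\eta)\ge1$. \qed

\end{document}
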